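\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{chngcntr}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{define}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\nk}{\mathsf{n}_k}
\newcommand{\ILDA}{I_D^{\mathrm{LDA}}}
\allowdisplaybreaks

\begin{document}

\title{Minimax Topic Model Estimation under Heavy-Tailed Document Lengths and an Unknown Mixing Density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In many corpora a few documents are far longer than the rest. Cirkovic and Wang showed that, when lengths are regularly varying with index $\iota$, the longest of $D$ documents suffice to estimate the topics of a Latent Dirichlet Allocation (LDA) model. Their error bound is at best $D^{-1/(2+\iota)+o(1)}$. We find the minimax rate, up to constants, in a larger model where the Dirichlet$(\alpha)$ density is multiplied by an unknown $\beta$-H\"older function that may depend on the document length. For power-law lengths and $s=2\iota+\max_k\alpha_k$, the rate is $D^{-1/s}$, $(D\log D)^{-1/2}$ or $D^{-(1+\beta)/(s+2\beta)}$ according as $s<2$, $s=2$ or $s>2$. It is attained by an explicit estimator that extrapolates tilted means of word frequencies and needs neither $\alpha$ nor $\iota$. For LDA itself the first two rates remain optimal and beat $D^{-1/2}$, which we show to be optimal when $s>2$.
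\end{abstract}

\section{Introduction}

Power laws are common in text, and document lengths are one place where they appear. Long documents are valuable to a topic model because their word frequencies carry little sampling noise. Cirkovic and Wang \cite{CW} made this precise for the Latent Dirichlet Allocation (LDA) model \cite{BNJ}. They showed that regularly varying lengths make the word counts multivariate regularly varying, and they estimated the topics from three moments of the angular measure. Their main statistical result \cite[Theorem 3]{CW} bounds the error by a multiple of $k_D^{-1/2}$, where $k_D$ is the number of long documents retained out of $D$. If the tail index is $\iota$, their bias condition forces $k_D\le D^{2/(2+\iota)+o(1)}$, so the bound is at best $D^{-1/(2+\iota)+o(1)}$. The topic proportions must be exactly Dirichlet with known concentration, and the vocabulary is fixed.

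We weaken the assumptions of that theorem and replace its rate with the optimal one. The density of the topic proportions may be a Dirichlet$(\alpha)$ density times an unknown positive $\beta$-H\"older function. This permits correlated topics, and it lets long documents favor different topics from short ones. Write $a=\max_k\alpha_k$ and $s=2\iota+a$. When the tail of the length distribution is of exact order $x^{-\iota}$, the minimax rate for the topic matrix is
\begin{align}
\label{eq:rates}
\varepsilon_D\asymp
\begin{cases}
D^{-1/s}, & s<2,\\
(D\log D)^{-1/2}, & s=2,\\
D^{-(1+\beta)/(s+2\beta)}, & s>2.
\end{cases}
\end{align}
Theorems \ref{thm:upper} and \ref{thm:lower} give bounds that match up to constants for every regularly varying length distribution. The estimator is told only $\beta$ and the number of topics, and its error bound is uniform in the vocabulary size. The rate improves on that of \cite{CW} whenever $\beta\iota>\iota+a-2$. This holds automatically if $s\le2$, or if $a<2$ and $\beta\ge1$. It can always be arranged under LDA, where every $\beta$ is admissible.

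Earlier work on LDA mostly gives rates of order $D^{-1/2}$, up to logarithms. The three-word tensor method of \cite{AFHKL} has this rate for linearly independent topics and known concentration. Do et al.\ \cite{DCTN} relax linear independence. Nguyen and Ho \cite{NH} also allow an unknown concentration and find the minimax dependence on topic separation at a common document length. These results rest on Dirichlet moment identities, and \cite{AA} treats other structured families. For general mixing laws and a common length $N$, Nguyen \cite{Ng} gives posterior contraction rates and lower bounds that do not match. Chen et al.\ \cite{CHYL} obtain the rate $\sqrt{\log(N\vee D)/N}$ for sufficiently scattered proportions. Faster rates are known with anchor words \cite{BBW,KW}, which we do not assume. To our knowledge, the minimax rate under heavy-tailed lengths was open both for LDA and for an unknown mixing density.

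Our method draws on the extreme-value theory of endpoints. The regimes in \eqref{eq:rates} have the form familiar from estimating the endpoint of a directly observed distribution \cite{Hall,Smith}, with $a+2\iota$ in the role of the boundary exponent. Locating an endpoint by ratios of high-order moments, and combining several orders to cancel the bias, is an idea of Girard, Guillou and Stupfler \cite{GGS}. We carry it over to the facets of a latent simplex, whose directions are unknown and whose points are seen through multinomial noise. The lower bound uses moment matching and a $\chi^2$ expansion. Both are standard for mixtures \cite{TKV,WY}; see also \cite{LK} for minimax estimation of a smooth binomial mixing density.

Section \ref{sec:tm} defines the model, and Section \ref{sec:rv} derives the rate from the tail of the length distribution. Section \ref{sec:est} constructs the estimator and states the upper bound. Lower bounds and the consequences for LDA appear in Section \ref{sec:opt}, followed by closing remarks in Section \ref{sec:conc}. The longer proofs are collected in Section \ref{sec:tech}.

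\section{Topic Models}\label{sec:tm}

There are $K\ge2$ topics $\phi_1,\dots,\phi_K\in\Delta^{W-1}$ on a vocabulary of $W\ge K$ words. They form the columns of the topic matrix $\Phi$. The corpus consists of $D$ independent and identically distributed documents. Document $d$ has length $N_d$ and latent topic proportions $\theta_d\in\Delta^{K-1}$. Given these, its words are independent with
\begin{align*}
X_{d1},\dots,X_{dN_d}\sim\text{Categorical}(p_d),\qquad p_d=\Phi\theta_d .
\end{align*}
If only counts are recorded, a random shuffle of each document restores this model. The vector of relative word frequencies in document $d$ is denoted by $\Omega_d$.

Fix $\alpha\in(0,\infty)^K$, and put $\alpha_0=\sum_k\alpha_k$ and $a=\max_k\alpha_k$. We assume that
\begin{align}
\label{eq:mix}
\PP(\theta_d\in d\theta\mid N_d=n)=g_n(\theta)\,\text{Dirichlet}(\alpha)(d\theta)
\end{align}
for unknown functions $g_n$. For $\beta>0$, let $\|g\|_\beta$ be the H\"older norm in the coordinates $\theta_1,\dots,\theta_{K-1}$. It is the maximum of the supremum norms of the derivatives of order at most $\lceil\beta\rceil-1$ and the $(\beta-\lceil\beta\rceil+1)$-H\"older constants of those of order $\lceil\beta\rceil-1$.

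\begin{define}
Fix the distribution $F$ of the lengths, and let $\beta>0$ and $L>1$. The class $\mathcal P_W(\alpha,\beta,L)$ consists of the models above in which the smallest singular value of $\Phi$ satisfies $\sigma_K(\Phi)\ge1/L$, and $g_n\ge1/L$ and $\|g_n\|_\beta\le L$ for all $n$.
\end{define}

LDA is the case $g_n\equiv1$. Every model covered by \cite[Theorem 3]{CW} therefore belongs to $\mathcal P_W(\alpha,\beta,L)$ for some $L$ and all $\beta$. Entries of $\Phi$ may vanish. We use the same loss as that theorem,
\begin{align*}
\loss(\Psi,\Phi)=\min_{\tau}\max_{k}\|\psi_{\tau(k)}-\phi_k\|,
\end{align*}
where $\tau$ ranges over permutations and the $\psi_k$ are the columns of $\Psi$.

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or array, $\|\cdot\|_\op$ is the operator norm, and $e_1,\dots,e_K$ are the coordinate vectors of $\mathbb R^K$. Positive constants $c,C$ may change between occurrences. These constants, those implicit in $O(\cdot)$ and $\asymp$, and the meaning of ``$D$ large'' depend only on $(K,\alpha,\beta,L,F)$ unless stated otherwise. In particular they do not depend on $W$.

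\section{Regular variation of document lengths}\label{sec:rv}

\subsection{Background on regular variation}

Let $\bar F(x)=\PP(N_d>x)$. As in \cite{CW}, we assume that for some $\iota>0$
\begin{align}
\label{eq:rv}
\lim_{x\to\infty}\bar F(\lambda x)/\bar F(x)=\lambda^{-\iota},\qquad\lambda>0 .
\end{align}
We use three standard consequences \cite[Chapter 2]{Res}. First, $\bar F(\lambda x)\asymp\bar F(x)$ on $x\ge1$ for each fixed $\lambda$. Second, $\log\bar F(x)/\log x\to-\iota$. Third, Karamata's theorem gives, for fixed $Q\ge\iota$,
\begin{align}
\label{eq:karamata}
\E\big[N_d^{Q+1}1_{\{N_d<x\}}\big]\le(Q+1)\int_0^xu^Q\bar F(u)\,du\le Cx^{Q+1}\bar F(x),\qquad x\ge1 .
\end{align}

\subsection{Effective sample sizes}

The topics are the vertices of the simplex $\Phi\Delta^{K-1}$, so they are determined by its facets. A document with $m^2$ words locates $p_d$ to within about $1/m$. A fraction of order $m^{-\alpha_k}$ of such documents lies that close to the facet $\{\theta_k=0\}$. This motivates the definitions
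\begin{align*}
m_j=2^j,\qquad n_j=D\,m_j^{-a}\,\bar F(m_j^2),\qquad v_j=m_j^2\min\{n_j,m_j^{2\beta}\},\qquad j\ge0 .
\end{align*}
Here $n_j$ is the effective sample size at resolution $1/m_j$ for the least populated facet. The quantity $1/v_j$ will be the squared error available at that resolution. Set
\begin{align}
\label{eq:ID}
I_D=\sum_{j:\,n_j\ge1}v_j,\qquad\varepsilon_D=I_D^{-1/2},\qquad\ILDA=\sum_{j:\,n_j\ge1}m_j^2n_j .
\end{align}
Monotonicity and regular variation of $\bar F$ give
\begin{align}
\label{eq:geom}
2^a\le n_j/n_{j+1}\le C,\qquad j\ge0 .
\end{align}
For $D$ large, let $j_c=\max\{j:n_j\ge m_j^{2\beta}\}$ and $j_1=\max\{j:n_j\ge1\}$, so that $j_c\le j_1$. Recall that $s=2\iota+a$.

\begin{lemma}
\label{lem:rate}
For $D$ large,
\begin{align}
\label{eq:Ibounds}
I_D\ge\max\{m_{j_1}^2,m_{j_c}^{2+2\beta}\},\qquad I_D\asymp\sum_{j=j_c}^{j_1}m_j^2n_j .
\end{align}
If $\bar F(x)\asymp x^{-\iota}$, then \eqref{eq:rates} holds. In general it holds up to a factor $D^{o(1)}$. Moreover, $\ILDA\asymp\max\{I_D,D\}$ if either $s\neq2$ or $\bar F(x)\asymp x^{-\iota}$.
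\end{lemma}

\begin{proof}
The terms $v_{j_1}$ and $v_{j_c}$ give the inequality. The terms with $j\le j_c$ form a geometric series, and $n_{j_c}\asymp m_{j_c}^{2\beta}$ by \eqref{eq:geom}. This proves \eqref{eq:Ibounds}.

If $\bar F(x)\asymp x^{-\iota}$, then $m_j^2n_j\asymp Dm_j^{2-s}$, $m_{j_c}\asymp D^{1/(s+2\beta)}$ and $m_{j_1}\asymp D^{1/s}$. Summation gives \eqref{eq:rates}, and also $\ILDA\asymp D\log D$ when $s=2$. In general $m_{j_1}\le D^{1/a}$, so these three relations hold up to factors $D^{o(1)}$, uniformly in $j\le j_1$.

Finally, the ratio of consecutive terms of $\ILDA$ is free of $D$ and tends to $2^{2-s}$. For $s>2$ this gives $I_D\le\ILDA\asymp D$. For $s<2$ it gives $\ILDA\asymp m_{j_1}^2n_{j_1}\asymp I_D$, which exceeds $D$ eventually.
\end{proof}

\section{Extreme-value estimation of the topic matrix}\label{sec:est}

We start from a crude estimate, refine it on documents of increasing length, and average the refinements.

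\subsection{Background on successive projection}

Given finitely many vectors, the successive projection algorithm repeats the following step $K$ times. It selects a vector of largest norm and projects all vectors onto the orthogonal complement of that vector. Its output consists of the original versions of the selected vectors. We need the following consequence of \cite[Theorem 3]{GV}. Suppose that $\sigma_K(\Phi)\ge1/L$, that the inputs satisfy $\|x_d-\Phi\vartheta_d\|\le u$ with $\vartheta_d\in\Delta^{K-1}$, and that each $e_k$ occurs among the $\vartheta_d$. There are $c,C$, depending only on $K$ and $L$, such that the output $\Psi$ obeys $\loss(\Psi,\Phi)\le Cu$ whenever $u\le c$.

\begin{lemma}
\label{lem:pilot}
Apply successive projection to the $\Omega_d$ of the $\lceil\sqrt D\rceil$ longest among the first $\lfloor D/2\rfloor$ documents, breaking ties by index. The output satisfies $\loss(\Psi,\Phi)\le C(\log D)^{-2}$ with probability tending to one, uniformly over $W$ and $\mathcal P_W(\alpha,\beta,L)$.
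\end{lemma}

Lemma \ref{lem:pilot} is proved in Section \ref{sec:pilotproof}.

\subsection{Identifiability of topics}

When $g_n$ is free of $n$, the law of $p_d$ is the angular measure of the word counts \cite[Section 3.2]{CW}. Its support identifies the topics. No fixed number of its moments does so in our class.

\begin{lemma}
\label{lem:ident}
Let $\Phi$ have strictly positive entries and $\sigma_K(\Phi)>1/L$. For every $Q$, there is a model in $\mathcal P_W(\alpha,\beta,L)$, with $g_n$ free of $n$ and a topic matrix at positive loss from $\Phi$, in which $p_d$ has the same moments up to order $Q$ as under LDA with parameters $(\Phi,\alpha)$.
\end{lemma}

The proof is in Section \ref{sec:alt}. A continuous function of the first three angular moments has the same value under the two models, so it cannot recover the topics of both. We therefore work with moments whose order grows with the document length.

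\subsection{Tilted moments of the angular measure}\label{sec:step}

Put $R=\lceil\beta\rceil+1$ and $\gamma_r=(-1)^{R-r}r^R/\{r!\,(R-r)!\}$ for $r=1,\dots,R$. These are the Lagrange weights for extrapolating to zero from the nodes $1/r$, so
\begin{align}
\label{eq:rich}
\sum_{r=1}^R\gamma_r=1,\qquad\sum_{r=1}^R\gamma_rr^{-l}=0,\quad l=1,\dots,R-1 .
\end{align}

Let $\Psi$ be a current estimate of $\Phi$, and let $\ell_1',\dots,\ell_K'$ be the rows of $(\Psi'\Psi)^{-1}\Psi'$. Then $\ell_k'p_d$ approximates $\theta_{dk}$. Write $\ell_k(w)$ for the $w$-th entry of $\ell_k$. Let $m$ be an integer and $S$ a set of documents with at least $(R+2)m^2$ words each. Cut the start of each document into $R+2$ blocks of $m^2$ words. Let $Y_d$ and $\tilde Y_d$ be the relative word frequencies in blocks $R+1$ and $R+2$. For $k\ne i$ and $r\le R$, define
\begin{align}
\label{eq:U}
U_d^{kir}=(\ell_i'\tilde Y_d)\prod_{n=1}^{rm^2}\Big(1-\frac{\ell_k(X_{dn})}{m}\Big),\qquad
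\hat x_{ki}=\sum_{r=1}^R\gamma_r\,\frac{\sum_{d\in S}U_d^{kir}Y_d}{\sum_{d\in S}U_d^{kir}} .
\end{align}

Given $\theta_d$, the mean of $U_d^{kir}$ is close to $\theta_{di}\exp(-rm\theta_{dk})$. Each ratio in \eqref{eq:U} thus estimates a point whose $k$-th topic proportion is about $\alpha_k/(rm)$. Extrapolation in $r$ moves this point onto the facet without using $\alpha_k$. Varying $i$ produces $K-1$ points that span the facet.

To pass from facets to vertices, consider an array $x=(x_{ki})_{k\ne i}$ of points of $\mathbb R^W$. Let $\mathcal V(x)$ be the matrix whose $i$-th column minimizes
\begin{align*}
z\mapsto\sum_{k\ne i}\text{dist}\big(z,\text{aff}\{x_{kl}:l\ne k\}\big)^2 .
\end{align*}
One refinement step returns
\begin{align}
\label{eq:step}
T=\mathcal V(\hat x),\qquad\hat\pi=\min_{k\ne i}\frac1{|S|}\sum_{d\in S}U_d^{ki1} .
\end{align}

\begin{lemma}
\label{lem:step}
There are constants $c_0\in(0,1/2]$ and $m_*$ with the following property. Let $m\ge m_*$ and $\sigma_K(\Phi)\ge1/L$, and let $\Psi$ be non-random with $\rho=\|\Psi-\Phi\|\le c_0/m$. Suppose that the documents in $S$ are independent, and that their topic proportions have a common density $g$ with respect to Dirichlet$(\alpha)$, where $g\ge1/L$ and $\|g\|_\beta\le L$. Then there are a random vector $Z$ and a non-random linear map $\Lambda$ with
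\begin{align*}
\E Z=0,\qquad\E\|Z\|^2\le Cm^a/|S|,\qquad\|\Lambda\|_\op\le C,
\end{align*}
such that on $\{\|Z\|\le c_0\}$ the step \eqref{eq:step} is well defined, $\hat\pi\asymp m^{-a}$, and
\begin{align}
\label{eq:expansion}
\Big\|T-\Phi-\frac{\Lambda Z}{m}\Big\|\le\frac Cm\big(m^{-\beta}+\rho+\|Z\|^2\big).
\end{align}
\end{lemma}

The proof occupies Sections \ref{sec:pop} and \ref{sec:stepproof}. The error $\rho$ of the input is divided by $m$ in \eqref{eq:expansion}. This is what lets the output serve as the input at the next resolution.

\subsection{Estimation across document lengths}

Algorithm \ref{alg:main} applies the refinement to disjoint groups of documents. It is not told at which resolution the data run out. Instead, it refuses any step larger than $1/m_j$, so late steps cannot undo the accuracy already reached. The weights in the final average estimate $v_j$ from earlier steps.

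\begin{algorithm}
\caption{Estimation of the topic matrix by extrapolated tilted means}
\label{alg:main}
\begin{algorithmic}
\Require The corpus, the number of topics $K$, the smoothness $\beta$.
\Ensure An estimate $\hat\Phi_D$ and an estimated precision $\hat I_D$.
\Statex 1. Let $j_0$ be the least $j$ with $m_j\ge\log D$. Let $\Psi_{j_0}$ be the estimate of Lemma \ref{lem:pilot}.
\Statex 2. For $j>j_0$, put $S_j=\{d>\lfloor D/2\rfloor:(R+2)m_j^2<N_d\le(R+2)m_{j+1}^2\}$.
\Statex 3. For $j=j_0+1,j_0+2,\dots$, up to the last non-empty $S_j$, compute $(T_j,\hat\pi_j)$ from \eqref{eq:step} with inputs $(\Psi_{j-1},m_j,S_j)$. If this is not well defined, take $T_j=\Psi_{j-1}$ and $\hat\pi_j=0$. Set $\Psi_j=T_j$ if $\|T_j-\Psi_{j-1}\|\le1/m_j$, and $\Psi_j=\Psi_{j-1}$ otherwise.
\Statex 4. For the levels $j\ge j_0+2$ reached in Step 3, put
\[
\hat n_j=|S_j|\min_{j_0<l<j}\hat\pi_l,\qquad\hat v_j=m_j^2\min\{\hat n_j,m_j^{2\beta}\}1_{\{\hat n_j\ge1\}} .
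\]
\Statex 5. Return $\hat I_D=\sum_j\hat v_j$ and $\hat\Phi_D=\hat I_D^{-1}\sum_j\hat v_j\Psi_j$. If $\hat I_D=0$, take $\hat\Phi_D=\Psi_{j_0}$.
\end{algorithmic}
\end{algorithm}

Each document enters at most one step, and the refinements involve only weighted averages and least squares. The columns of $\hat\Phi_D$ may be projected onto $\Delta^{W-1}$ at the end, which cannot increase the loss. Our main result is the following theorem, proved in Section \ref{sec:upperproof}.

\begin{theorem}
\label{thm:upper}
Assume \eqref{eq:rv}, and let $\alpha\in(0,\infty)^K$, $\beta>0$ and $L>1$. For every $\delta>0$ there are $\kappa$ and $D_0$, depending only on $(\delta,K,\alpha,\beta,L,F)$, such that
\begin{align*}
\PP\Big(\loss(\hat\Phi_D,\Phi)\le\kappa\,\varepsilon_D\ \text{ and }\ I_D/\kappa\le\hat I_D\le\kappa I_D\Big)\ge1-\delta
\end{align*}
for all $D\ge D_0$, all $W\ge K$ and all models in $\mathcal P_W(\alpha,\beta,L)$.
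\end{theorem}

\section{Optimality of the rate}\label{sec:opt}

The next theorem shows that $\varepsilon_D$ cannot be improved, even by an estimator that knows $\alpha$, $L$ and $F$. Its proof is in Section \ref{sec:lowerproof}.

\begin{theorem}
\label{thm:lower}
Assume \eqref{eq:rv} and fix $W\ge K$. There is $c>0$ such that the following bounds hold for $D$ large, where the infima are over all estimators.
\begin{itemize}
\item[(a)] Over the whole class,
\begin{align*}
\inf_{\tilde\Phi}\sup_{\mathcal P_W(\alpha,\beta,L)}\PP\big(\loss(\tilde\Phi,\Phi)>c\,\varepsilon_D\big)\ge c .
\end{align*}
\item[(b)] Over the LDA models with parameter $\alpha$,
\begin{align*}
\inf_{\tilde\Phi}\sup_{\Phi:\,\sigma_K(\Phi)\ge1/L}\PP\big(\loss(\tilde\Phi,\Phi)>c\,(\ILDA)^{-1/2}\big)\ge c .
\end{align*}
\end{itemize}
Both bounds persist when $\Phi$ is restricted to a neighborhood of any given topic matrix with positive entries and $\sigma_K>1/L$. The constants may then depend on that matrix.
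\end{theorem}

Under LDA with a fixed vocabulary, estimators with error $O_p(D^{-1/2})$ are available. One example is the three-word tensor method when $\alpha_0$ is known \cite{AFHKL}. The estimated precision $\hat I_D$ tells us when to prefer such an estimator.

\begin{corollary}
\label{cor:lda}
Consider LDA with $W$ fixed and $\Phi$ of rank $K$. Assume \eqref{eq:rv}, and if $s=2$ assume also that $\bar F(x)\asymp x^{-\iota}$. Let $\tilde\Phi_D$ have error $O_p(D^{-1/2})$. The estimator equal to $\hat\Phi_D$ when $\hat I_D>D$, and to $\tilde\Phi_D$ otherwise, has error $O_p((\ILDA)^{-1/2})$, which matches Theorem \ref{thm:lower}(b). For $\bar F(x)\asymp x^{-\iota}$, this optimal rate is
\begin{align*}
D^{-1/s}\ \text{ if }s<2,\qquad(D\log D)^{-1/2}\ \text{ if }s=2,\qquad D^{-1/2}\ \text{ if }s>2 .
\end{align*}
\end{corollary}

\begin{proof}
Work on the event in Theorem \ref{thm:upper}. If $\hat I_D>D$ then $I_D\ge D/\kappa$, and otherwise $I_D\le\kappa D$. In both cases the rate of the selected estimator is within a constant of $\max\{I_D,D\}^{-1/2}$. Now apply Lemma \ref{lem:rate}.
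\end{proof}

Thus, for $s<2$, ignorance of the mixing density costs only a constant factor. At the other extreme, light tails rule out every polynomial rate once that density is unknown.

\begin{corollary}
\label{cor:light}
Replace \eqref{eq:rv} by the assumption that $N_d$ has finite moments of all orders. Then for every $\gamma>0$,
\begin{align*}
\liminf_{D\to\infty}\,\inf_{\tilde\Phi}\sup_{\mathcal P_W(\alpha,\beta,L)}\PP\big(\loss(\tilde\Phi,\Phi)>D^{-\gamma}\big)>0 .
\end{align*}
\end{corollary}

This is also proved in Section \ref{sec:lowerproof}.

\section{Conclusion}\label{sec:conc}

We have determined the minimax rate for the topic matrix under regularly varying document lengths and an unknown mixing density of the form \eqref{eq:mix}. Its exponent depends on the tail index and the boundary behavior only through $2\iota+\max_k\alpha_k$. Exponents larger than $1/2$ require $\iota<1$. For lighter power tails, the gain over three-word methods is that the topic proportions need not be Dirichlet.

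Several questions remain. We take $K$ and $\beta$ as known. Uniformity in $W$ requires $\sigma_K(\Phi)$ to stay bounded below, which excludes very diffuse topics. For exact LDA at $s=2$ with a general slowly varying factor, we have not shown that our two bounds match. The results are asymptotic, and we have not studied the algorithm numerically.

\appendix
\section*{Appendix}
\counterwithin{lemma}{section}

\section{Supporting technical results}\label{sec:tech}

Sections \ref{sec:pilotproof}--\ref{sec:upperproof} prove the upper bound, and Sections \ref{sec:alt} and \ref{sec:lowerproof} prove the lower bounds. Both use the following representation. For a fixed $k$, write
\begin{align}
\label{eq:split}
\theta=te_k+(1-t)\eta,\qquad t=\theta_k,\quad\eta\in\Delta^{K-1},\quad\eta_k=0 .
\end{align}
Under Dirichlet$(\alpha)$, the variable $t$ is Beta$(\alpha_k,\alpha_0-\alpha_k)$ and is independent of $\eta$. The law $\nu_k$ of $\eta$ is Dirichlet with parameters $(\alpha_i)_{i\ne k}$, which is a point mass when $K=2$.

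\subsection{Proof of Lemma \ref{lem:pilot}}\label{sec:pilotproof}

\begin{proof}
Put $u=(\log D)^{-2}$. Since $D\bar F((\log D)^6)=D^{1-o(1)}$, all selected documents are longer than $(\log D)^6$ with probability tending to one. Condition on lengths for which this holds.

Given $\theta_d$, we have $\E\|\Omega_d-p_d\|\le N_d^{-1/2}\le u$, and changing one word moves $\Omega_d$ by at most $\sqrt2/N_d$. The bounded differences inequality gives
\begin{align*}
\PP(\|\Omega_d-p_d\|>2u)\le\exp(-N_du^2)\le\exp\{-(\log D)^2\}.
\end{align*}
Also, each selected document independently has $\theta_{dk}\ge1-u$ with probability at least $cu^{\alpha_0}$, and $\sqrt Du^{\alpha_0}\to\infty$. So with probability tending to one, every selected $\Omega_d$ is within $2u$ of $\Phi\theta_d$, and for each $k$ some selected $\Omega_d$ is within $4u$ of $\phi_k$. The quoted result of \cite{GV} applies with $4u$ in place of $u$.
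\end{proof}

\subsection{Tilted moments of $\theta_d$}\label{sec:pop}

Here and in Section \ref{sec:stepproof} we work under the hypotheses of Lemma \ref{lem:step}, with $c_0$ small and $m_*$ large. The other constants do not depend on these two choices. We drop the index $d$. For $k\ne i$, define
\begin{align*}
\bar\theta^{kir}=\frac{\E[U^{kir}\theta]}{\E[U^{kir}]},\qquad
\mu_{ki}=\frac{\int\eta\,\eta_i\,g(\eta)\,\nu_k(d\eta)}{\int\eta_i\,g(\eta)\,\nu_k(d\eta)} .
\end{align*}

\begin{lemma}
\label{lem:pop}
For all $k\ne i$ and $r\le R$:
\begin{enumerate}
\item $\E[U^{kir}]\asymp m^{-\alpha_k}$ and $|\bar\theta^{kir}_k|\le C/m$.
\item $|\sum_r\gamma_r\bar\theta^{kir}_k|\le C(m^{-\beta}+\rho)/m$.
\item $\|\bar\theta^{kir}-\mu_{ki}\|\le C(m\rho+m^{-\min\{\beta,1\}})$.
\item $\E[(U^{kir})^2(1+m^2\theta_k^2)]\le Cm^{-\alpha_k}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $U=U^{kir}$ and $\lambda=rm$, and use \eqref{eq:split}. Splitting the Beta integral at $1/2$ shows that, for fixed $u\ge0$,
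\begin{align}
\label{eq:laplace}
\E[t^ue^{-mt}]\le Cm^{-\alpha_k-u}.
\end{align}

\emph{The conditional mean.} Since $\sigma_K(\Psi)\ge1/(2L)$, we have $\|\ell_k\|\le2L$. Since $\ell_k'\Psi=e_k'$, we have $\ell_k'\Phi\theta=\theta_k+\xi_k'\theta$ for a vector $\xi_k$ with $\|\xi_k\|\le2L\rho$. The words are independent given $\theta$, so
\begin{align*}
\E[U\mid\theta]=(\theta_i+\xi_i'\theta)\Big(1-\frac{t+\xi_k'\theta}{m}\Big)^{rm^2}.
\end{align*}
Now $\xi_k'\theta=\xi_k'\eta+O(\rho t)$, and hence
\begin{align*}
1-\frac{t+\xi_k'\theta}{m}=\Big(1-\frac tm\Big)\Big(1-\frac{\xi_k'\eta}{m}\Big)\Big(1+O\Big(\frac{\rho t}{m}\Big)\Big).
\end{align*}
Put $w_r(t)=(1-t/m)^{rm^2}\le e^{-mt}$ and $\omega_r(\eta)=(1-\xi_k'\eta/m)^{rm^2}$. As $m\rho\le1$, we obtain
\begin{align}
\label{eq:cond}
\E[U\mid\theta]=w_r(t)\big\{\omega_r(\eta)(1-t)\eta_i+O(\rho(1+mt))\big\},\qquad\omega_r(\eta)=1+O(m\rho).
\end{align}

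\emph{Integration in $t$.} Let $\mathrm B$ be the Beta function. For $u\in\{0,1\}$, set
\begin{align*}
G_\eta(t)=\frac{(1-t)^{\alpha_0-\alpha_k}g(te_k+(1-t)\eta)}{\mathrm B(\alpha_k,\alpha_0-\alpha_k)},\qquad
J_u(\eta)=\int_0^1t^{\alpha_k+u-1}w_r(t)G_\eta(t)\,dt .
\end{align*}
Substitute $z=-m\log(1-t/m)\ge t$. Then $w_r(t)=e^{-\lambda z}$ and $t=z\varphi(z/m)$, where $\varphi(x)=(1-e^{-x})/x$. The range $z>1/2$ contributes $O(e^{-\lambda/2})$. The rest equals $\int_0^{1/2}z^{\alpha_k+u-1}e^{-\lambda z}H(z)\,dz$, where
\begin{align*}
H(z)=\varphi(z/m)^{\alpha_k+u-1}e^{-z/m}G_\eta(z\varphi(z/m)).
\end{align*}
The function $H$ is free of $r$. Its $\beta$-H\"older norm on $[0,1/2]$ is at most $C$, and $H(0)=G_\eta(0)$. Integrating its Taylor expansion at zero gives
\begin{align*}
\lambda^{\alpha_k+u}J_u(\eta)=\sum_{l=0}^{R-2}b_{ul}(\eta)\lambda^{-l}+O(m^{-\beta}),\qquad b_{u0}(\eta)=\Gamma(\alpha_k+u)G_\eta(0).
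\end{align*}
The coefficients $b_{ul}$ are bounded by $C$. They may depend on $m$ but not on $r$. Together with \eqref{eq:laplace} and \eqref{eq:cond}, this yields
\begin{align}
\label{eq:watson}
\lambda^{\alpha_k+u}\E[Ut^u]=\sum_{l=0}^{R-2}\lambda^{-l}\int\omega_r(\eta)\,\eta_i\,b_{ul}(\eta)\,\nu_k(d\eta)+O(m^{-\beta}+\rho).
\end{align}

\emph{Extrapolation.} Subtract $\alpha_k$ times the case $u=0$ of \eqref{eq:watson} from the case $u=1$. The terms with $l=0$ cancel exactly, because $b_{10}=\alpha_kb_{00}$. In the other terms, replacing $\omega_r$ by $1$ costs $O(m\rho/\lambda)=O(\rho)$. Therefore
\begin{align*}
\lambda^{\alpha_k}\E[U(\lambda t-\alpha_k)]&=A(1/\lambda)+O(m^{-\beta}+\rho),\\
\lambda^{\alpha_k}\E[U]&=B(1/\lambda)+O(m^{-\beta}+m\rho).
\end{align*}
Here $A$ and $B$ are polynomials of degree at most $R-2$ with bounded coefficients free of $r$, and $A(0)=0$ and $B(0)\ge c$. In particular $\E[U]\asymp m^{-\alpha_k}$. Since $A(1/\lambda)=O(1/m)$, division gives
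\begin{align*}
\bar\theta^{kir}_k=\frac1\lambda\Big\{\alpha_k+\frac{A(1/\lambda)}{B(1/\lambda)}\Big\}+O\Big(\frac{m^{-\beta}+\rho}{m}\Big).
\end{align*}
This completes claim 1. Replace $A/B$ by its Taylor polynomial of degree $R-2$ at zero, at a cost $O(m^{-(R-1)})=O(m^{-\beta})$ inside the braces. The main term becomes a linear combination of $r^{-1},\dots,r^{-(R-1)}$, and \eqref{eq:rich} proves claim 2.

\emph{The remaining claims.} Since $\|\theta-\eta\|\le2t$, \eqref{eq:laplace} and \eqref{eq:cond} give $\E[U\theta]=\E[U\eta]+O(m^{-\alpha_k-1})$. The derivation of \eqref{eq:watson} with $u=0$ is unchanged by an extra factor $\eta$, so
\begin{align*}
\lambda^{\alpha_k}\E[U\theta]=\int\eta\,\eta_i\,b_{00}(\eta)\,\nu_k(d\eta)+O(m\rho+m^{-\min\{\beta,1\}}).
\end{align*}
Dividing by the corresponding expression for $\E[U]$ proves claim 3. Finally,
\begin{align*}
\E\big[(1-\ell_k(X_1)/m)^2\mid\theta\big]\le1-\frac{2(t+\xi_k'\theta)}{m}+\frac{4L^2}{m^2}\le\exp\Big(-\frac{2t}{m}+\frac C{m^2}\Big).
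\end{align*}
As $|\ell_i'\tilde Y|\le2L$, it follows that $\E[U^2\mid\theta]\le Ce^{-mt}$. Claim 4 follows from \eqref{eq:laplace}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:step}}\label{sec:stepproof}

We first show that intersecting the facets is a stable operation. Let $\mathcal A_k=\text{aff}\{\phi_i:i\ne k\}$ and $x^*=(\Phi\mu_{ki})_{k\ne i}$.

\begin{lemma}
\label{lem:geometry}
There is $c_*>0$ such that $\mathcal V$ is well defined on the ball $\|x-x^*\|\le c_*$, with first and second derivatives bounded by $C$. If $y$ lies in this ball and $y_{ki}\in\mathcal A_k$ for all $k\ne i$, then $\mathcal V(y)=\Phi$.
\end{lemma}

\begin{proof}
Omit the zero coordinate $k$. The matrix with columns $\mu_{ki}$, $i\ne k$, is the product of $\int\eta\eta'g\,d\nu_k\succeq L^{-1}\int\eta\eta'\,d\nu_k\succeq cI$ and a diagonal matrix with entries at least $1/L$. So the matrix with columns $x_{ki}$, $i\ne k$, has smallest singular value at least $c$, both at $x^*$ and on a small ball around it.

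Let $B_k(x)$ be the $W\times(K-2)$ matrix obtained by subtracting one of these columns from the others. Its smallest singular value is also at least $c$. Put $P_k(x)=I-B_k(B_k'B_k)^{-1}B_k'$, with $P_k=I$ if $K=2$. The $i$-th column of $\mathcal V(x)$ is
\begin{align}
\label{eq:V}
\Big(\sum_{k\ne i}P_k(x)\Big)^{-1}\sum_{k\ne i}P_k(x)x_{ki},
\end{align}
provided that the inverse exists.

The kernel of $P_k(x^*)$ is $\{\Phi w:w_k=0,\ \mathbf 1'w=0\}$. Write $v\in\mathbb R^W$ as $\Phi u+v_\perp$, with $v_\perp$ orthogonal to the columns of $\Phi$. Then
\begin{align*}
\|P_k(x^*)v\|^2\ge\|v_\perp\|^2+L^{-2}\max\{u_k^2,(\mathbf 1'u)^2/K\}.
\end{align*}
The numbers $\mathbf 1'u$ and $u_k$, $k\ne i$, determine $u$, and $\|\Phi\|_\op\le\sqrt K$. Summing over $k\ne i$ gives $\sum_{k\ne i}P_k(x^*)\succeq cI$. Each $P_k$ is Lipschitz in operator norm, so a bound of this form persists on a smaller ball.

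On that ball all factors and inverses in \eqref{eq:V} have bounded operator norm. The product rule and $d(M^{-1})=-M^{-1}(dM)M^{-1}$ then bound both derivatives, independently of $W$. For the last claim, the points $y_{ki}$, $i\ne k$, are affinely independent and therefore span $\mathcal A_k$. The criterion defining column $i$ then vanishes at $\phi_i$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:step}]
Let $\Pi_k$ be the orthogonal projection onto $\mathcal A_k$, and put $\nk(x)=x-\Pi_kx$. The map $\nk$ is affine and $1$-Lipschitz. If $\mathbf 1'u=1$, then $\nk(\Phi u)=u_k\nk(\phi_k)$, and $\|\nk(\phi_k)\|\le2$. Define
\begin{align*}
\Xi_d^{kir}=m^{\alpha_k}U_d^{kir}\,\big(1,\ Y_d,\ m\,\nk(Y_d)\big).
\end{align*}
Let $Z$ stack the vectors $|S|^{-1}\sum_{d\in S}(\Xi_d^{kir}-\E\Xi_d^{kir})$ over $(k,i,r)$.

Given $\theta$, the vector $Y$ is independent of $U^{kir}$, has mean $\Phi\theta$, and satisfies $\E[\|Y-\Phi\theta\|^2\mid\theta]\le m^{-2}$. Thus $\E[\|m\,\nk(Y)\|^2\mid\theta]\le1+4m^2\theta_k^2$. Since $\|Y\|\le1$, claim 4 of Lemma \ref{lem:pop} gives $\E\|\Xi^{kir}\|^2\le Cm^{\alpha_k}$. Hence $\E\|Z\|^2\le Cm^a/|S|$. Moreover,
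\begin{align*}
\E\Xi^{kir}=m^{\alpha_k}\E[U^{kir}]\,\big(1,\ \Phi\bar\theta^{kir},\ m\bar\theta^{kir}_k\nk(\phi_k)\big).
\end{align*}
By claims 1 and 3, this vector is bounded and its first entry is at least $c$.

Suppose that $\|Z\|\le c_0$. The sample means of the first entries are then of exact order one, so $\hat\pi\asymp\min_km^{-\alpha_k}=m^{-a}$. Write $\hat x=y+z$ with $y_{ki}=\Pi_k\hat x_{ki}$ and $z_{ki}=\nk(\hat x_{ki})$. Define the non-random array $\bar y_{ki}=\Pi_k\sum_r\gamma_r\Phi\bar\theta^{kir}$.

The point $\hat x_{ki}$ is the $\gamma_r$-weighted sum of the ratios of the second block to the first entry in the sample mean of $\Xi^{kir}$. Because $\nk$ is affine and $\sum_r\gamma_r=1$, the vector $mz_{ki}$ is the same expression with the third block in the numerator. Expand these ratios about $Z=0$ and apply claim 2. This gives
\begin{align}
\label{eq:yz}
\|y-\bar y\|\le C\|Z\|,\qquad mz=\Lambda_0Z+O(m^{-\beta}+\rho+\|Z\|^2),
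\end{align}
where $\Lambda_0$ is non-random and $\|\Lambda_0\|_\op\le C$.

Claim 3 gives $\|\bar y-x^*\|\le C(c_0+m_*^{-\min\{\beta,1\}})$. For $c_0$ small and $m_*$ large, the arrays $\bar y$, $y$ and $\hat x$ therefore lie in the ball of Lemma \ref{lem:geometry}. As $\mathcal V(y)=\Phi$, Taylor's theorem yields
\begin{align*}
T-\Phi=\mathcal V(y+z)-\mathcal V(y)=d\mathcal V(\bar y)\,z+O\big(\|y-\bar y\|\,\|z\|+\|z\|^2\big).
\end{align*}
Substituting \eqref{eq:yz} proves \eqref{eq:expansion} with $\Lambda=d\mathcal V(\bar y)\Lambda_0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{sec:upperproof}

\begin{proof}
Let $M\ge1$ be a large number to be chosen from $\delta$, and put $J=\max\{j:n_j\ge M\}$. Constants without a subscript do not depend on $M$. By \eqref{eq:geom}, $n_J\le CM$ and $j_1-J\le C_M$. Hence $m_J=D^{1/s+o(1)}$, and $J\ge j_0+2$ for $D$ large.

Relabel the topics according to the best matching with $\Psi_{j_0}$, and put $\rho_j=\|\Psi_j-\Phi\|$. Let $\mathcal F_j$ be generated by the first $\lfloor D/2\rfloor$ documents, all the index sets $S_l$, and the documents in $S_{j_0+1},\dots,S_j$. Given $\mathcal F_{j-1}$, the documents in $S_j$ are independent. The density of their topic proportions with respect to Dirichlet$(\alpha)$ is a common average of the $g_n$, which obeys the same bounds as each $g_n$. So Lemma \ref{lem:step} applies conditionally whenever $\rho_{j-1}\le c_0/m_j$ and $S_j$ is non-empty.

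\emph{Step 1: the refinements succeed up to level $J$.} By \eqref{eq:rv}, $\E|S_j|\asymp D\bar F(m_j^2)=m_j^an_j$, uniformly in $j>j_0$, for $D$ large. Let
\begin{align*}
E_{j_0}=\{\rho_{j_0}\le c_0/m_{j_0+1}\}\cap\big\{\tfrac12\E|S_j|\le|S_j|\le2\E|S_j|\text{ for }j_0<j\le J\big\}.
\end{align*}
Lemma \ref{lem:pilot}, Chebyshev's inequality and \eqref{eq:geom} give
\begin{align*}
\PP(E_{j_0}^c)\le o(1)+\sum_{j\le J}C/n_j\le o(1)+C/M .
\end{align*}

We define events $E_j\in\mathcal F_j$, for $j\le J$, on which $\rho_j\le c_0/m_{j+1}$. On $E_{j-1}$, take $Z_j$ and $\Lambda_j$ from Lemma \ref{lem:step}, and set both to zero elsewhere. Then $\Lambda_j$ is $\mathcal F_{j-1}$-measurable, and
\begin{align}
\label{eq:Zj}
\E[Z_j\mid\mathcal F_{j-1}]=0,\qquad\E[\|Z_j\|^2\mid\mathcal F_{j-1}]\le C/n_j .
\end{align}
Put $E_j=E_{j-1}\cap\{\|Z_j\|\le c_1\}$ for a small constant $c_1\le c_0$. On $E_j$,
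\begin{align}
\label{eq:recursion}
\|T_j-\Phi\|\le\frac C{m_j}\big(\|Z_j\|+m_j^{-\beta}+\rho_{j-1}\big)\le\frac{c_0}{m_{j+1}},
\end{align}
because $c_1$ is small and $m_j\ge\log D$. Thus $\|T_j-\Psi_{j-1}\|\le2c_0/m_j\le1/m_j$. The step is accepted, so $\Psi_j=T_j$ and the induction continues. By \eqref{eq:Zj} and \eqref{eq:geom}, $\PP(E_J^c)\le o(1)+C/M$.

Let $\mathcal J=\{j_0+2,\dots,J\}$. For $j\in\mathcal J$, the weight $\hat v_j$ is $\mathcal F_{j-1}$-measurable. On $E_{j-1}$ we have $\hat\pi_l\asymp m_l^{-a}$ for $j_0<l<j$, so $\hat n_j\asymp n_j\ge M$. Fix $M$ so large that this forces $\hat n_j\ge1$, and that $\PP(E_J^c)\le\delta/4$ for $D$ large. Then $\hat v_j\asymp v_j$ on $E_{j-1}$.

The terms of $I_D$ with $j\le j_0+1$ sum to at most $C(\log D)^{2+2\beta}$. Those with $j>J$ sum to at most $C_Mm_J^2$. Since $v_J\ge m_J^2$, we conclude that on $E_J$
\begin{align}
\label{eq:mass}
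c_MI_D\le\sum_{j\in\mathcal J}\hat v_j\le CI_D .
\end{align}

\emph{Step 2: the contribution of $\mathcal J$.} On $E_J$, \eqref{eq:expansion} gives
\begin{align}
\label{eq:four}
\Big\|\sum_{j\in\mathcal J}\hat v_j(\Psi_j-\Phi)\Big\|\le\Big\|\sum_{j\in\mathcal J}\frac{\hat v_j\Lambda_jZ_j}{m_j}\Big\|+C\sum_{j\in\mathcal J}\frac{v_j}{m_j}\Big(\|Z_j\|^2+m_j^{-\beta}+\rho_{j-1}1_{E_{j-1}}\Big).
\end{align}
We show that the right side has expectation at most $C\sqrt{I_D}$.

The first sum has martingale differences as terms. By \eqref{eq:Zj}, its second moment is at most $C\sum_{\mathcal J}v_j^2/(m_j^2n_j)\le CI_D$. Next, $v_j\le m_j^2n_j$ and \eqref{eq:Ibounds} give
\begin{align*}
\sum_{j\in\mathcal J}\frac{v_j}{m_j}\E\|Z_j\|^2\le C\sum_{j\le J}m_j\le C\sqrt{I_D}.
\end{align*}
For the bias, split the sum at $j_c$. When $j_c<j\le J$, we have $v_j\le\sqrt{I_D}\,m_j\sqrt{n_j}$, and $n_jm_j^{-2\beta}$ is below one and decreases geometrically. Hence
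\begin{align*}
\sum_{j\in\mathcal J}v_jm_j^{-1-\beta}\le\sum_{j\le j_c}m_j^{1+\beta}+\sqrt{I_D}\sum_{j>j_c}\big(n_jm_j^{-2\beta}\big)^{1/2}\le C\sqrt{I_D}.
\end{align*}

For the last term, put $q_j=\sqrt{v_j}\,\E[\rho_j1_{E_j}]$. From \eqref{eq:Zj}, \eqref{eq:recursion} and $v_j\le4^{1+\beta}v_{j-1}$, we get $q_j\le C+Cq_{j-1}/m_j\le C+q_{j-1}/2$. Also $q_{j_0}\le m_{j_0}^\beta$. Thus $q_j\le C(\log D)^\beta$ for $j_0\le j\le J$, and
\begin{align*}
\sum_{j\in\mathcal J}\frac{v_j}{m_j}\E[\rho_{j-1}1_{E_{j-1}}]
\le C(\log D)^\beta\sum_{j\ge0}\min\Big\{m_j^\beta,\frac{\sqrt{I_D}}{m_j}\Big\}
\le C(\log D)^\beta I_D^{\beta/(2+2\beta)} .
\end{align*}
This is $o(\sqrt{I_D})$, because $I_D\ge D^{1/s}$ for $D$ large. By Markov's inequality, the right side of \eqref{eq:four} is at most $C_\delta\sqrt{I_D}$ outside an event of probability $\delta/4$.

\emph{Step 3: the levels beyond $J$.} On $E_J$, the acceptance rule and the running minimum in $\hat n_j$ give, for $j>J$,
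\begin{align*}
\rho_j\le\rho_J+\sum_{l>J}\frac1{m_l}\le\frac2{m_J},\qquad\hat n_j\le Cm_J^{-a}|S_j| .
\end{align*}
For an integer $b\ge0$, let $V_b=m_J^{-a}\sum_{j>J+b}|S_j|$. For fixed $b$ and $D$ large, \eqref{eq:rv} gives
\begin{align*}
\E V_b\le n_J\,\bar F(4^bm_J^2)/\bar F(m_J^2)\le CM4^{-b\iota}.
\end{align*}
By Markov's inequality we can fix $b$ so that, on $E_J$ and outside an event of probability $\delta/4$, $\hat n_j<1$ for all $j>J+b$. Those levels get weight zero. Outside another event of probability $\delta/4$, we have $V_0\le C_\delta$. Then
\begin{align*}
\sum_{j>J}\hat v_j\le C4^bm_J^2V_0\le C_\delta m_J^2\le C_\delta I_D,\qquad
\sum_{j>J}\hat v_j\rho_j\le C_\delta m_J\le C_\delta\sqrt{I_D}.
\end{align*}

Combine these bounds with \eqref{eq:mass} and Step 2. With probability at least $1-\delta$, we have $c_\delta I_D\le\hat I_D\le C_\delta I_D$ and $\|\hat\Phi_D-\Phi\|\le C_\delta\sqrt{I_D}/\hat I_D\le C_\delta\varepsilon_D$.
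\end{proof}

\subsection{Moving a facet and proof of Lemma \ref{lem:ident}}\label{sec:alt}

From now on, fix a topic matrix $\Phi$ with positive entries and $\sigma_K(\Phi)>1/L$. Such matrices exist for all $W\ge K$ and $L>1$: take columns close to distinct coordinate vectors. Fix also an integer $Q\ge0$. Constants may now depend on $\Phi$ and $Q$.

Choose $k$ with $\alpha_k=a$, and let $f$ be the Beta$(a,\alpha_0-a)$ density. Under LDA with parameters $(\Phi,\alpha)$,
\begin{align}
\label{eq:line}
p_d=t\phi_k+(1-t)\Phi\eta,
\end{align}
where $t\sim f$ and $\eta\sim\nu_k$ are independent. Let $\Phi^\varepsilon$ have columns $(1-\varepsilon)\phi_i+\varepsilon\phi_k$. For small $\varepsilon>0$,
\begin{align}
\label{eq:sep}
\sigma_K(\Phi^\varepsilon)\ge1/L,\qquad\loss(\Phi^\varepsilon,\Phi)\ge\varepsilon/L .
\end{align}
Under LDA with parameters $(\Phi^\varepsilon,\alpha)$, the representation \eqref{eq:line} holds with $t=\varepsilon+(1-\varepsilon)\theta_k$. The density $f^\varepsilon$ of this variable satisfies
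\begin{align}
\label{eq:feps}
f^\varepsilon(t)/f(t)=(1-\varepsilon)^{1-\alpha_0}(1-\varepsilon/t)^{a-1}1_{\{t>\varepsilon\}} .
\end{align}
The next lemma confines the change to a strip of width $h$ and hides it from the first $Q$ moments.

\begin{lemma}
\label{lem:alt}
There is $c\in(0,1/4]$ such that, for $0<h\le1/2$ and $0<\varepsilon\le ch^{1+\beta}$, some probability density $f_1$ supported on $[\varepsilon,1]$ has the following properties.
\begin{enumerate}
\item The $\beta$-H\"older norm of $f_1/f^\varepsilon-1$ on $[\varepsilon,1]$ is at most $C\varepsilon h^{-1-\beta}$.
\item $f_1=f$ on $[h,1]$, and $\int t^l(f_1-f)\,dt=0$ for $l=0,\dots,Q$.
\item $|f_1(t)/f(t)-1|\le C\varepsilon/t$ for $t\ge2\varepsilon$.
\item For $2\varepsilon\le x\le h$ and $\varphi\in C^1[0,x]$,
\begin{align*}
\Big|\int_0^x\varphi\,(f_1-f)\,dt\Big|\le C\varepsilon x^{a-1}\big(\|\varphi\|_\infty+x\|\varphi'\|_\infty\big).
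\end{align*}
\end{enumerate}
Properties 3 and 4 also hold for $f^\varepsilon$ in place of $f_1$, with $h=1/2$.
\end{lemma}

\begin{proof}
We begin with $f^\varepsilon$. Property 3 follows from \eqref{eq:feps}. For $2\varepsilon\le y\le1/2$, the integral $\int_0^y(f-f^\varepsilon)$ is the $f$-mass of a subinterval of $[y/2,y]$ of length at most $\varepsilon$. For $y\le2\varepsilon$, both distribution functions are $O(\varepsilon^a)$. Thus $|\int_0^y(f^\varepsilon-f)|\le C\varepsilon\max\{y,\varepsilon\}^{a-1}$ for $y\le1/2$. Integration by parts gives property 4.

Fix a smooth function $\chi$ equal to one on $[0,1/2]$ and to zero on $[1,\infty)$. Fix smooth functions $\chi_0,\dots,\chi_Q$, supported in $[1/2,1]$, with $\int x^{l'}\chi_l(x)\,dx=1_{\{l=l'\}}$ for $l,l'\le Q$. They exist because the monomials are linearly independent on that interval. Define
\begin{align*}
\zeta_l&=\int_0^h(t/h)^l\chi(t/h)\{f^\varepsilon(t)-f(t)\}\,dt,\qquad
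\zeta(t)=\frac1h\sum_{l=0}^Q\zeta_l\,\chi_l(t/h),\\
f_1(t)&=f(t)+\chi(t/h)\{f^\varepsilon(t)-f(t)\}-\zeta(t).
\end{align*}
Property 2 holds by construction, and $f_1=f^\varepsilon$ on $[0,h/2]$.

Property 4 for $f^\varepsilon$ gives $|\zeta_l|\le C\varepsilon h^{a-1}$. So $\zeta$ is supported in $[h/2,h]$, and its $n$-th derivative is $O(\varepsilon h^{a-2-n})$ for $0\le n\le\lceil\beta\rceil$. Since $f\asymp h^{a-1}$ on that interval, property 3 passes to $f_1$. For property 4, apply the bound for $f^\varepsilon$ to $\varphi(t)\chi(t/h)$. The term $\zeta$ contributes only if $x\ge h/2$, and then at most $C\varepsilon x^{a-1}\|\varphi\|_\infty$.

Finally, on $[\varepsilon,1]$,
\begin{align*}
f_1/f^\varepsilon-1=\{1-\chi(t/h)\}(f/f^\varepsilon-1)-\zeta/f^\varepsilon .
\end{align*}
This vanishes for $t\le h/2$. For $t\ge h/2$ we have $\varepsilon/t\le1/2$, so \eqref{eq:feps} shows that the $n$-th derivative of $f/f^\varepsilon-1$ is $O(\varepsilon h^{-1-n})$. On $[h/2,h]$, the $n$-th derivative of $1/f^\varepsilon$ is $O(h^{1-a-n})$. Hence the $n$-th derivative of $f_1/f^\varepsilon-1$ is $O(\varepsilon h^{-1-n})$ for $0\le n\le\lceil\beta\rceil$. Interpolation between the last two orders gives property 1. In particular $f_1\ge0$ when $c$ is small, and $\int f_1=1$ by property 2.
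\end{proof}

Define the \emph{alternative model} by the topic matrix $\Phi^\varepsilon$ and
\begin{align*}
g_n(\theta)=(f_1/f^\varepsilon)\big(\varepsilon+(1-\varepsilon)\theta_k\big)\qquad\text{for all }n .
\end{align*}
By property 1 and \eqref{eq:sep}, it belongs to $\mathcal P_W(\alpha,\beta,L)$ when $\varepsilon\le ch^{1+\beta}$ with $c$ small enough. In this model \eqref{eq:line} holds with $t\sim f_1$, independently of $\eta\sim\nu_k$ and of the length.

\begin{proof}[Proof of Lemma \ref{lem:ident}]
Take the alternative model with $h=1/2$ and $\varepsilon$ small. By \eqref{eq:line}, the moments of $p_d$ up to order $Q$ depend on the law of $t$ only through its first $Q$ moments. Property 2 and \eqref{eq:sep} finish the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:lowerproof}

For finite measures, write $\mathsf H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. This quantity is subadditive over sums of pairs of measures and does not increase under Markov kernels. It is at most the sum of the two total masses, and at most $\int(dP'-dP)^2/dP$.

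\begin{lemma}
\label{lem:hell}
Take $Q\ge\iota$. Let $P_0$ and $P_1$ be the laws of one document under LDA with parameters $(\Phi,\alpha)$ and under the alternative model. Then
\begin{align}
\label{eq:hell}
\mathsf H^2(P_0,P_1)\le C\varepsilon^2\int_\varepsilon^ht^{a-3}\bar F(t^{-2})\,dt .
\end{align}
The same bound holds with $h=1/2$ when $P_1$ is LDA with parameters $(\Phi^\varepsilon,\alpha)$.
\end{lemma}

\begin{proof}
\emph{Reduction to coin tosses.} Let $\tau>0$ be the smallest entry of $\Phi$. Given $\eta$, both
\begin{align*}
q^+=\phi_k+\tau(\phi_k-\Phi\eta),\qquad q^-=\Phi\eta-\tau(\phi_k-\Phi\eta)
\end{align*}
are probability vectors. The vector \eqref{eq:line} equals $\pi(t)q^++(1-\pi(t))q^-$, where $\pi(t)=(t+\tau)/(1+2\tau)$ is bounded away from zero and one. So a document can be generated by tossing $\pi(t)$-coins, drawing $\eta$, and then drawing each word from $q^+$ or $q^-$ according to its coin. The last two operations are the same in both models.

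Let $\mathsf B_t$ be the law of $N$ tosses of a $\pi(t)$-coin, and put
\begin{align*}
\mathsf H_N^2=\mathsf H^2\Big(\int\mathsf B_tf(t)\,dt,\int\mathsf B_tf_1(t)\,dt\Big).
\end{align*}
Then $\mathsf H^2(P_0,P_1)\le\E[\mathsf H^2_{N_d}]$. Also $\mathsf H_0^2=0$, and $\mathsf H_N^2$ is nondecreasing in $N$.

\emph{A local bound.} Let $x\le1/2$ with $Nx^2\le1$. Put $M_0=\int_0^x\mathsf B_tf\,dt$ and $M_1=\int_0^x\mathsf B_tf_1\,dt$. Let $\pi_1$ and $\pi_0$ be the geometric means of $\pi(t)$ and $1-\pi(t)$ under $f$ conditioned on $[0,x]$. The log-odds of $\pi_*=\pi_1/(\pi_0+\pi_1)$ is an average of the log-odds of $\pi(t)$, so $\pi_*=\pi(t_*)$ for some $t_*\in[0,x]$.

A second-order expansion of the logarithm shows that each geometric mean is at least $e^{-Cx^2}$ times the arithmetic mean. Hence $\pi_0+\pi_1\ge e^{-Cx^2}$. Jensen's inequality now gives, pointwise on $\{0,1\}^N$,
\begin{align*}
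M_0\ge\Big(\int_0^xf\Big)(\pi_0+\pi_1)^N\,\mathsf B_{t_*}\ge cx^a\,\mathsf B_{t_*} .
\end{align*}
We also have the identity
\begin{align*}
\sum_{\{0,1\}^N}\frac{\mathsf B_t\mathsf B_{t'}}{\mathsf B_{t_*}}=\Big(1+\frac{(\pi(t)-\pi_*)(\pi(t')-\pi_*)}{\pi_*(1-\pi_*)}\Big)^N .
\end{align*}
Expand the power, integrate against $f_1-f$ in both variables, and use $\binom Nl\le x^{-2l}/l!$. This yields
\begin{align}
\label{eq:local}
\mathsf H^2(M_0,M_1)\le Cx^{-a}\sum_{l\ge0}\frac{C^l}{l!}\,\mathsf m_l^2,\qquad
\mathsf m_l=\int_0^x\Big(\frac{t-t_*}{x}\Big)^l(f_1-f)\,dt .
\end{align}

\emph{Long documents.} Let $N\ge h^{-2}$ and $x=\max\{N^{-1/2},2\varepsilon\}\le h$. If $x=N^{-1/2}$, property 4 of Lemma \ref{lem:alt} gives $|\mathsf m_l|\le C(1+l)\varepsilon x^{a-1}$. Then \eqref{eq:local} gives $\mathsf H^2(M_0,M_1)\le C\varepsilon^2x^{a-2}$. If $x=2\varepsilon$, define $M_0$ and $M_1$ in the same way. The same bound holds because both have mass $O(\varepsilon^a)$.

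By property 3, the range $t>x$ contributes at most $\int_x^1(f_1-f)^2/f\le C\varepsilon^2\int_x^ht^{a-3}\,dt$. By subadditivity,
\begin{align}
\label{eq:long}
\mathsf H_N^2\le C\varepsilon^2\int_{x/2}^ht^{a-3}\,dt\le C\varepsilon^2\int_\varepsilon^ht^{a-3}1_{\{N\ge1/(4t^2)\}}\,dt .
\end{align}
Since $\PP(N_d\ge1/(4t^2))\le C\bar F(t^{-2})$, these lengths contribute at most the right side of \eqref{eq:hell}.

\emph{Short documents.} Let $1\le N<h^{-2}$ and $x=\min\{N^{-1/2},1/2\}\ge h$. The range $t>x$ contributes nothing, and $\mathsf m_l=0$ for $l\le Q$. For $l>Q$, property 2 lets us subtract from $((t-t_*)/x)^l$ its Taylor polynomial of degree $Q$ at zero. On $[0,h]$, the remainder $\varphi$ satisfies
\begin{align*}
\|\varphi\|_\infty+h\|\varphi'\|_\infty\le2\,l^{Q+1}(h/x)^{Q+1}.
\end{align*}
Apply property 4 on $[0,h]$, and then \eqref{eq:local}. As $x\ge h$ and $x\ge N^{-1/2}/2$,
\begin{align*}
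\mathsf H_N^2\le Cx^{-a}\varepsilon^2h^{2a-2}(h/x)^{2Q+2}\le C\varepsilon^2h^{a-2}(Nh^2)^{Q+1}.
\end{align*}
By \eqref{eq:karamata}, these lengths contribute at most $C\varepsilon^2h^{a-2}\bar F(h^{-2})$. The part of \eqref{eq:hell} over $[h/2,h]$ absorbs this.

\emph{The LDA alternative.} Take $f_1=f^\varepsilon$ and $h=1/2$. For $N\ge4$, the range $t>1/2$ adds $O(\varepsilon^2)$ by property 3, so \eqref{eq:long} still holds. For $N<4$, we have $\mathsf H_N^2\le\mathsf H_4^2\le C\varepsilon^2$. The integral in \eqref{eq:hell} is at least $c$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
For (a), take $h=1/m_{j_c}$ and $\varepsilon=c'\varepsilon_D$ with $c'$ small. By \eqref{eq:Ibounds}, $\varepsilon\le c'h^{1+\beta}$, so the alternative model belongs to the class. Cut the integral in \eqref{eq:hell} into the intervals $[1/m_{j+1},1/m_j]$. This gives
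\begin{align*}
D\,\mathsf H^2(P_0,P_1)\le C\varepsilon^2\sum_{j\ge j_c,\ m_j\le1/\varepsilon}m_j^2n_j\le C\varepsilon^2\big(I_D+\varepsilon^{-2}\big)\le C .
\end{align*}
The second inequality uses \eqref{eq:Ibounds} for $j\le j_1$ and $n_j<1$ for $j>j_1$. For (b), take the LDA alternative with $\varepsilon=(\ILDA)^{-1/2}$. The same computation, with the sum starting at $j=1$, again gives $D\,\mathsf H^2(P_0,P_1)\le C$.

In both cases the Hellinger affinity of the two corpus laws is $(1-\mathsf H^2(P_0,P_1)/2)^D\ge c$ for $D$ large. The two error probabilities of any test sum to at least half the squared affinity. By \eqref{eq:sep} and the triangle inequality, no estimate is within $\varepsilon/(3L)$ of both $\Phi$ and $\Phi^\varepsilon$. So every estimator has loss above $\varepsilon/(3L)$ with probability at least $c$ under one of the two models. Since $\Phi^\varepsilon\to\Phi$, the local statement follows as well.
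\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:light}]
Choose $\iota>1$ so large that $(1+\beta)/(2\iota+a+2\beta)<\gamma$. By Markov's inequality, $N_d$ is stochastically dominated by a rounded-up Pareto variable $N'$ with index $\iota$. Construct the two models in the proof of Theorem \ref{thm:lower}(a) for the law of $N'$. Monotonicity gives $\E[\mathsf H_{N_d}^2]\le\E[\mathsf H_{N'}^2]\le C/D$, so the testing bound holds for the actual lengths. By Lemma \ref{lem:rate}, the two topic matrices are at least $cD^{-(1+\beta)/(2\iota+a+2\beta)}$ apart, which eventually exceeds $3D^{-\gamma}$.
\end{proof}

\end{document}
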